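# Adaptive Wavelet Schemes for Nonlinear Variational Problems without Tree Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Dahmen, and DeVore showed that adaptive wavelet schemes solve subcritical semilinear elliptic problems at the cost of best *tree* approximation, provided that the wavelet coefficients of the nonlinear term can be computed at unit cost. We remove the tree constraint. For piecewise polynomial wavelets in dimension $d\ge2$, we construct a scheme that reaches accuracy $\epsilon$ in $O(\epsilon^{-1/s})$ operations, apart from sorting lists of the same total length, whenever the *unconstrained* best $N$-term error of the solution is $O(N^{-s})$ and $s$ lies in an explicit range. The scheme applies to strongly monotone problems whose nonlinear terms satisfy derivative bounds of power type. Critical growth and nonlinear fluxes are allowed. The data and a compressible linear part are accessed as in the linear theory, while the nonlinear terms are accessed only through point values. For second order quasilinear problems with sufficiently regular wavelets and fluxes the range is $s<3/(2(d-1))$, and for standard spline bases the underlying evaluation estimate fails in general beyond this value.

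**Key words.** nonlinear variational problems, best $N$-term approximation, critical growth, quasilinear equations, sparse evaluation, compressed trees, quadrature

**AMS subject classifications.** 65J15, 65N12, 65T60, 35J60, 41A25, 41A46

## 1. Introduction

### 1.1. Background and objectives

Let $\mathbf u$ be the sequence of wavelet coefficients of the solution of a variational problem. We write $\mathbf u\in\mathcal A^s$ if $\mathbf u$ can be approximated in $\ell_2$ to order $N^{-s}$ by $N$ arbitrarily placed terms. We write $\mathbf u\in\mathcal A^s_{\rm tree}$ if this is possible with index sets that are trees.

For linear problems, the schemes of Cohen, Dahmen, and DeVore [5, 6] reach accuracy $\epsilon$ with $O(\epsilon^{-1/s})$ operations whenever $\mathbf u\in\mathcal A^s$, for a certain range of $s$. Their nonlinear counterpart [7, Theorem 7.5], which builds on [8], is subject to three further restrictions:

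- the solution must belong to $\mathcal A^s_{\rm tree}$;
- the nonlinearity must be strictly subcritical;
- the coefficients of the nonlinear term are assumed to be computable at unit cost on average (Assumption E in [7]).

Quadrature on trees has been analyzed in [11, 1]. Stevenson [18] and Rekatsinas and Stevenson [17] developed schemes without coarsening, whose residual evaluations for nonlinear problems again work on trees. For adaptive finite elements, optimal cost is known for strongly monotone [13] and semilinear [2] problems. Higher order elements for quasilinear problems were treated very recently by Ferloni and Gantner [12] and by Bringmann, Lietz, and Praetorius [4]. The finite element results have no upper limit on $s$, but their benchmark is the best decay of an error estimator over refined meshes, which is once more a tree benchmark. To our knowledge, no optimal work estimate in terms of $\mathcal A^s$ has been available for these nonlinear problems.

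The two benchmarks can be far apart. Suppose that the nonzero entries of $\mathbf u$ are $u_{\lambda_i}=2^{-i}$, where $\lambda_i$ has more than $2^{i^2}$ ancestors. Then the best $N$-term error is $O(2^{-N})$, whereas a tree with $2^{i^2}$ nodes leaves an error of at least $2^{-i}$. Thus $\mathbf u$ belongs to every $\mathcal A^s$ and to no $\mathcal A^s_{\rm tree}$. The distinction also arises for the limiting Besov spaces of nonlinear approximation; see [7, Remarks 5.4 and 6.1].

Our objective is to remove all three restrictions. The precise form of the following statement is Theorem 6.3.

**MAIN RESULT.** *Consider a strongly monotone problem in $H_0^t(\Omega)$, $\Omega\subset\mathbb R^d$, $d\geq2$, represented in a piecewise polynomial wavelet basis. Suppose that the operator is the sum of a compressible linear part and of nonlinear terms with the derivative bounds of Definition 2.1, and that the data are accessible as in the linear theory. There is an explicit $s^*>0$ such that, for each $\bar s<s^*$, a single scheme has the following property. Whenever $\mathbf u\in\mathcal A^s$ with $s<\bar s$, it reaches accuracy $\epsilon$ with $O(\epsilon^{-1/s})$ coefficients and $O(\epsilon^{-1/s})$ operations, including all quadrature for the nonlinear terms.*

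As in [5], sorting is counted separately and contributes at most a logarithmic factor to the number of comparisons. Monotonicity can be replaced by the availability of a locally contractive iteration with a compressible preconditioner. For the general wavelets of [7], we also show that $\mathcal A^s$ can replace $\mathcal A^s_{\rm tree}$ in the subcritical case if Assumption E is kept and the basis is stable in slightly weaker Sobolev norms (Theorem 7.2).

### 1.2. The basic strategy

The outer iteration and its coarsening step are taken from [6, 7]. Coarsening always produces an output of near minimal support, so the whole difficulty lies in the *work* needed to evaluate a nonlinear term. We cannot afford to visit all ancestors of the active indices.

We bound each coefficient of the nonlinear term by three local quantities, which measure

(a) the influence of finer scales,

(b) the jumps of derivatives created by coarser scales,

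(c) the failure of the nonlinearity to map a local polynomial to a polynomial.

Each quantity is summable to a small power, with a bound that does not depend on the levels of the input. For (c) this rests on a contraction property over blocks of levels, which is the main analytic step. The cells on which these quantities are large are then located on a compressed tree, and the quadrature is performed on the same structure.

Several tools come from elsewhere. Compressed trees are standard in computational geometry [14]. Partitions into cells with subcells removed were used for nonlinear approximation in [9]. The principle of approximating the composed function first and then computing the coefficients of the approximant goes back to [11]. The smoothness threshold in (c) corresponds to those found for $|v|$ and $|v|^p$ in Besov spaces by Bourdaud and Meyer [3], Oswald [16], and Kateb [15]. Finally, we pass from strong summability to $\mathcal A^s$ by the usual argument of nonlinear interpolation; cf. [19].

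### 1.3. Organization of material

Section 2 fixes the setting, and section 3 lists examples. Section 4 reduces the complexity of the solver to a property of the evaluation routine. Section 5 contains the local estimates. In section 6 we construct the evaluation scheme and prove the main theorem. Section 7 discusses the range of rates and more general wavelets.

## 2. The setting

### 2.1. Cells and wavelets

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded polyhedral domain, and let $\mathcal H=H^t_0(\Omega)$ with $t\in\mathbb N$. For $j\ge0$, let $\mathcal D_j$ be a finite partition of $\overline\Omega$ into closed *cells* with disjoint interiors. Each $Q\in\mathcal D_j$ is a translate of $2^{-j}$ times one of finitely many convex polytopes, and is the union of $2^d$ *children* in $\mathcal D_{j+1}$. We set $h_Q:=2^{-j}$ and denote the barycenter of $Q$ by $x_Q$. The letters $Q$ and $R$ always denote cells.

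The wavelets $\psi_\lambda$, $\lambda\in\mathcal J$, have levels $|\lambda|\ge0$ and the following properties.

**(W1)** They form a Riesz basis of $\mathcal H$.

**(W2)** The function $\psi_\lambda$ vanishes outside a connected set $S_\lambda$, which is a union of boundedly many cells of $\mathcal D_{|\lambda|}$, called the *cells of $\lambda$*. Each cell is a cell of boundedly many indices. On each of its cells, $\psi_\lambda$ is a polynomial of degree at most $n$, and $|D^\alpha\psi_\lambda|\lesssim2^{(|\alpha|+d/2-t)|\lambda|}$ there for all $\alpha$.

**(W3)** One has $\psi_\lambda\in C^{m-1}(\overline\Omega)$ for an integer $m\ge t$. For $\lambda$ outside a finite set $\mathcal J_\phi$, the function $\psi_\lambda$ is orthogonal to the polynomials of degree less than $\tilde m$.

Spline wavelets on the cube are examples; see [10]. Boldface letters denote coefficient sequences, so that $v=\sum v_\lambda\psi_\lambda$, and $\|\cdot\|$ is the $\ell_2$-norm. For $F:\mathcal H\to\mathcal H'$ and $f\in\mathcal H'$ we put $\mathbf F(\mathbf v)_\lambda:=\langle\psi_\lambda,F(v)\rangle$ and $f_\lambda:=\langle\psi_\lambda,f\rangle$. Finally,
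$$
\sigma_N(\mathbf v):=\min_{\#\operatorname{supp}\mathbf w\le N}\|\mathbf v-\mathbf w\|,\qquad
\|\mathbf v\|_{\mathcal A^s}:=\sup_{N\ge0}(N+1)^s\sigma_N(\mathbf v),\qquad
[\mathbf v]_s:=1+\|\mathbf v\|_{\mathcal A^s}.
$$
The nonincreasing rearrangement of $(|v_\lambda|)$ satisfies
$$
v_k^*\lesssim k^{-s-1/2}\|\mathbf v\|_{\mathcal A^s},\qquad k\ge1. \tag{2.1}
$$

### 2.2. The general problem format

Given a finite set $I$ of multi-indices and a multi-index $\beta$, we consider terms
$$
\langle w,G(v)\rangle=\int_\Omega g(x,Zv(x))\,D^\beta w(x)\,dx,\qquad Zv:=(D^\alpha v)_{\alpha\in I}. \tag{2.2}
$$

**DEFINITION 2.1.** *The term (2.2) is admissible if there are exponents $1<\nu\le2\le q<\infty$, with $\nu=2$ when $q=2$, an integer $1\le r\le\tilde m+|\beta|$, and $\theta\in\{0,1\}$ such that the following holds with $p:=q/\nu$ and $1/\nu+1/\nu'=1$.*

(i) *The orders satisfy*
$$
|\alpha|+\frac d2-t\le\frac dq\quad(\alpha\in I),\qquad |\beta|+\frac d2-t\le\frac d{\nu'}. \tag{2.3}
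$$

(ii) *The function $g$ is continuous on $\mathbb R^d\times\mathbb R^I$. On the set where $\theta+|z|>0$, it is locally in $W^r_\infty$ and*
$$
|D_x^iD_z^kg(x,z)|\lesssim(\theta+|z|)^{p-k},\qquad i+k\le r. \tag{2.4}
$$

*For such a term we set*
$$
s(G):=\min\left\{\frac{m-t+1/2}{d-1},\ \frac rd,\ \frac{p+1/\nu}{d-1}\right\}. \tag{2.5}
$$

Equality is allowed in (2.3). By (2.4) and continuity,
$$
|g(x,z)-g(x,z')|\lesssim(1+|z|+|z'|)^{p-1}|z-z'|. \tag{2.6}
$$
Sobolev's embedding theorem, (2.3), and (W1) give
$$
\|Zv\|_{L_q}\lesssim\|\mathbf v\|,\qquad
\Big\|\Big(\int_\Omega\chi\,D^\beta\psi_\lambda\Big)_{\lambda\in\mathcal J}\Big\|\lesssim\|\chi\|_{L_\nu}. \tag{2.7}
$$
By Hölder's inequality, $\mathbf G$ is therefore Lipschitz continuous on bounded subsets of $\ell_2$.

The problem to be solved is
$$
\mathbf F(\mathbf u):=\mathbf A\mathbf u+\mathbf G_1(\mathbf u)+\dots+\mathbf G_l(\mathbf u)=\mathbf f, \tag{2.8}
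$$
where $\mathbf A$ is a bounded matrix, possibly zero, and the $G_k$ are admissible, each with its own parameters.

### 2.3. The basic iteration

**ASSUMPTION C.** *Problem (2.8) has a solution $\mathbf u$. We know a finitely supported $\mathbf u^0$, numbers $\epsilon_0>0$ and $\rho<1$, and a bounded matrix $\mathbf B$ such that $\|\mathbf u-\mathbf u^0\|\le\epsilon_0$ and*
$$
\|\mathbf v-\mathbf B(\mathbf F(\mathbf v)-\mathbf f)-\mathbf u\|\le\rho\|\mathbf v-\mathbf u\|\qquad\text{whenever }\|\mathbf v-\mathbf u\|\le\epsilon_0. \tag{2.9}
$$

*Remark 2.2.* Suppose that $\mathbf F$ is strongly monotone with constant $c$. Then Assumption C holds with $\mathbf u^0=\mathbf 0$, any positive $\epsilon_0\ge\|\mathbf F(\mathbf 0)-\mathbf f\|/c$, and a multiple $\mathbf B$ of the identity.

*Proof.* The Browder–Minty theorem gives a unique solution, and monotonicity gives $\|\mathbf u\|\le\epsilon_0$. Let $C$ be a Lipschitz constant of $\mathbf F$ on the ball of radius $2\epsilon_0$ about the origin. For $\mathbf B=cC^{-2}\mathbf I$, expanding the square yields (2.9) with $\rho^2=1-c^2/C^2$. ∎

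Assumption C also covers the locally convergent iteration of [7, section 3.2].

### 2.4. Measuring the work

An *operation* is an arithmetic operation, a comparison, a real power, a point evaluation of a function $g$, or an elementary manipulation of indices. The latter comprise

- finding the parent or the children of a cell, or the smallest common ancestor of two cells;
- finding the position of a cell relative to an ancestor;
- listing the cells and polynomial pieces of a wavelet, or the wavelets to which a cell belongs.

As in the linear theory, such a manipulation has unit cost regardless of the level. A computation has *cost* $O(N)$ if it consists of $O(N)$ operations and of sorting lists of total length $O(N)$. As in [7], the routines may use upper bounds for the constants in the a priori estimates.

## 3. The scope of reference problems

In the following examples $t=1$.

**(SL) Semilinear problems up to critical growth.** Let $d\ge3$ and $g(z)=|z|^{p-1}z$ with $1\le p\le(d+2)/(d-2)$. This term is admissible with $I=\{0\}$, $\beta=0$, $q=\nu'=p+1$, $\theta=0$, and $r=\tilde m\geq1$. Remark 2.2 thus applies to $-\Delta u+u^5=f$ in three dimensions, which is excluded by the growth restriction (7.6) of [7]. For $d=2$, every $p\ge1$ is allowed.

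**(QL) Quasilinear problems.** The operator $-\operatorname{div}\mathsf a(x,\nabla u)$ is a sum of $d$ terms (2.2) with $q=\nu=2$ and $p=1$. Every Lipschitz flux $\mathsf a(z)$ is admissible with $r=1$. The strongly monotone fluxes $z+z/\sqrt{1+|z|^2}$ and $(1+e^{-|z|^2})z$ satisfy (2.4) for every $r$. If (2.4) holds with $r=3$ and $m,\tilde m\ge2$, then
$$
s(G)=\frac3{2(d-1)}. \tag{3.1}
$$
For $d=2,3$ this exceeds the generic rate $2/d$ of quadratic splines. No bound on $\nabla u$ in $L_\infty$ is required.

**(CV) Convective terms.** The term $\int v^2\partial_iw$ is admissible with $q=4$ and $\nu=2$ for $d\le4$. The case $d=4$ is critical.

## 4. A perturbed first order iteration scheme

This section adapts [6, 7] and does not use (W2) or (W3).

### 4.1. Ingredients from the linear case

**COARSE** $[\eta,\mathbf v]$ *retains the $N$ largest entries of $\mathbf v$, where $N$ is minimal with $\sigma_N(\mathbf v)\le\eta$.*

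For finitely supported input the cost is $O(1+\#\operatorname{supp}\mathbf v)$. By minimality,
$$
N\le(\|\mathbf v\|_{\mathcal A^s}/\eta)^{1/s}. \tag{4.1}
$$
The data are treated as in [7, section 5.1].

**ASSUMPTION D.** *For each $\eta>0$, the vector $\mathbf{COARSE}\,[\eta,\mathbf f]$ is available at a cost proportional to one plus its support size.*

A matrix $\mathbf C$ is *$s_0$-compressible* if the following holds for each $s<s_0$. There are a summable sequence $(\alpha_j)$ and matrices $\mathbf C_j$, obtained by retaining $O(\alpha_j2^j)$ entries per row and column, with $\|\mathbf C-\mathbf C_j\|\lesssim\alpha_j2^{-js}$. We include in this notion that the retained entries are available at unit cost.

For such a matrix and finitely supported $\mathbf v$, the routine $\mathbf{APPLY}\,[\eta,\mathbf C,\mathbf v]$ of [5] approximates $\mathbf C\mathbf v$ within $\eta$. For $s<s_0$, its output has $O((\|\mathbf v\|_{\mathcal A^s}/\eta)^{1/s})$ entries, and its cost is of the order of this bound plus $1+\#\operatorname{supp}\mathbf v$; see [7, Theorem 5.1].

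### 4.2. The key requirement

**DEFINITION 4.1.** *A mapping $\mathbf F:\ell_2\to\ell_2$ is $\bar s$-evaluable if it is Lipschitz continuous on bounded sets and, for each $E>0$, there is a routine* **EV** *with the following property. For $\eta>0$ and finitely supported $\mathbf v$ with $\|\mathbf v\|\le E$, the output $\mathbf w=\mathbf{EV}\,[\eta,\mathbf F,\mathbf v]$ satisfies $\|\mathbf F(\mathbf v)-\mathbf w\|\le\eta$ and, for every $0<s<\bar s$,*
$$
\#\operatorname{supp}\mathbf w\lesssim1+([\mathbf v]_s/\eta)^{1/s},\qquad
\text{cost}\lesssim1+\#\operatorname{supp}\mathbf v+([\mathbf v]_s/\eta)^{1/s}. \tag{4.2}
$$
*The constants may depend on $s$ and $E$.*

Finite sums of such mappings are again $\bar s$-evaluable. So are $s_0$-compressible matrices with $s_0>\bar s$.

*Remark 4.2.* If $\mathbf F$ is $\bar s$-evaluable and $s<\bar s$, then $\|\mathbf F(\mathbf v)\|_{\mathcal A^s}\lesssim[\mathbf v]_s$ for all $\mathbf v\in\mathcal A^s$ with $\|\mathbf v\|\le E$.

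*Proof.* Apply **EV** to a finite restriction $\mathbf v'$ of $\mathbf v$ with $\|\mathbf F(\mathbf v)-\mathbf F(\mathbf v')\|\le\eta$. Since $[\mathbf v']_s\le[\mathbf v]_s$, this approximates $\mathbf F(\mathbf v)$ within $2\eta$ by $O(1+([\mathbf v]_s/\eta)^{1/s})$ terms. Together with $\|\mathbf F(\mathbf v)\|\lesssim1$, this gives the claim. ∎

Fix $E:=\|\mathbf u^0\|+2\epsilon_0$, a bound $C_B\ge\|\mathbf B\|$, and an integer $K_0$ with $\rho^{K_0}\le1/20$.

**SOLVE** $[\epsilon]\to\bar{\mathbf u}(\epsilon)$

(i) Set $j:=0$ and $\mathbf v:=\mathbf u^0$.

(ii) If $\epsilon_j:=2^{-j}\epsilon_0\le\epsilon$, return $\mathbf v$. Otherwise set $\eta:=(1-\rho)\epsilon_j/20$ and repeat $K_0$ times:
$$
\mathbf y:=\mathbf{EV}\,[\tfrac{\eta}{4C_B},\mathbf F,\mathbf v]-\mathbf{COARSE}\,[\tfrac\eta{4C_B},\mathbf f],\qquad
\mathbf v:=\mathbf v-\mathbf{APPLY}\,[\tfrac\eta2,\mathbf B,\mathbf y].
$$

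(iii) Replace $\mathbf v$ by $\mathbf{COARSE}\,[2\epsilon_j/5,\mathbf v]$, increase $j$ by one, and go to (ii).

**PROPOSITION 4.3.** *Let Assumptions C and D hold. Let $\mathbf F$ be $\bar s$-evaluable, and let $\mathbf B$ be $s_0$-compressible with $s_0>\bar s$. Then, for $0<\epsilon<\epsilon_0$,*
$$
\|\mathbf u-\bar{\mathbf u}(\epsilon)\|\le\epsilon,\qquad
\#\operatorname{supp}\bar{\mathbf u}(\epsilon)\le\min\{N:\sigma_N(\mathbf u)\le\epsilon/4\}. \tag{4.3}
$$
*If $\mathbf u\in\mathcal A^s$ with $0<s<\bar s$, then*
$$
\#\operatorname{supp}\bar{\mathbf u}(\epsilon)\le\Big(\frac{4\|\mathbf u\|_{\mathcal A^s}}\epsilon\Big)^{1/s},\qquad
\|\bar{\mathbf u}(\epsilon)\|_{\mathcal A^s}\le5\|\mathbf u\|_{\mathcal A^s},\qquad
\text{cost}\lesssim\Big(\frac{[\mathbf u]_s}\epsilon\Big)^{1/s}. \tag{4.4}
$$

*Proof.* Each update differs from the exact update in (2.9) by at most $\eta$. If stage $j$ starts with error at most $\epsilon_j$, the error after $k$ updates is at most $\rho^k\epsilon_j+(1-\rho^k)\epsilon_j/20\le\epsilon_j$. Hence the error is at most $\epsilon_j/10$ before step (iii), and at most $\epsilon_j/2$ after it.

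Before step (iii), $\sigma_N(\mathbf u)\le3\epsilon_j/10$ implies $\sigma_N(\mathbf v)\le2\epsilon_j/5$. Therefore the coarsened vector has at most $\min\{N:\sigma_N(\mathbf u)\le\epsilon_j/4\}$ entries. Since $\epsilon_j>\epsilon$ in every executed stage, this proves (4.3) and, by (4.1), the first bound in (4.4).

For any finitely supported $\mathbf v$, the inequality $\sigma_N(\mathbf v)\le\sigma_N(\mathbf u)+\|\mathbf u-\mathbf v\|$, used for $N<\#\operatorname{supp}\mathbf v$, gives
$$
\|\mathbf v\|_{\mathcal A^s}\le\|\mathbf u\|_{\mathcal A^s}+(\#\operatorname{supp}\mathbf v)^s\|\mathbf u-\mathbf v\|. \tag{4.5}
$$
This yields the second bound in (4.4).

Put $N_j:=([\mathbf u]_s/\epsilon_j)^{1/s}\gtrsim1$. Stage $j$ starts with $O(N_j)$ entries. Whenever an iterate of this stage has $O(N_j)$ entries, (4.5) gives $[\mathbf v]_s\lesssim[\mathbf u]_s$. By Remark 4.2 we also have $\|\mathbf f\|_{\mathcal A^s}\lesssim[\mathbf u]_s$. Thus $\mathbf y$ has $O(N_j)$ entries and is computed at cost $O(N_j)$.

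Lipschitz continuity gives $\|\mathbf y\|\lesssim\epsilon_j$, so that $\|\mathbf y\|_{\mathcal A^s}\lesssim N_j^s\epsilon_j=[\mathbf u]_s$. Consequently the next iterate also has $O(N_j)$ entries and costs $O(N_j)$. There are $K_0$ updates per stage, and the $N_j$ grow geometrically. Summing over $j$ completes the proof. ∎

## 5. Local estimates in the nonlinear case

Fix an admissible term $G$ and a number $0<\bar s<s(G)$. Set
$$
\frac1\tau:=\bar s+\frac12,\qquad\frac1\zeta:=\bar s+\frac1\nu,\qquad\delta:=\frac dp-\frac dq>0.
$$
By the first restriction in (2.5), we can choose $\gamma$ with
$$
(d-1)/\tau<\gamma<m+d/2-t. \tag{5.1}
$$
Fix $c_0$ such that $\operatorname{diam}Q\le c_0h_Q$ and $\operatorname{diam}S_\lambda\le c_02^{-|\lambda|}$ for all $Q$ and $\lambda$. Let $\mathcal B(x,h)$ be the closed ball with center $x$ and radius $c_0h$.

### 5.1. Composition with a polynomial

Let $P$ be an $\mathbb R^I$-valued polynomial of degree at most $n$. For $x\in\mathbb R^d$ and $0<h\le1$, put
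$$
a_0(x):=\theta+|P(x)|,\qquad a_i(x):=h^i|D^iP(x)|\quad(1\le i\le n),\qquad M:=\max_{0\le i\le n}a_i(x),
$$
where $D^iP$ collects all derivatives of order $i$. We define
$$
\varphi(P;x,h):=M^p\Big(h^r+\sum_{i=1}^n\big(a_i(x)/M\big)^{\max\{1,r/i\}}\Big), \tag{5.2}
$$
with $\varphi:=0$ if $M=0$, and write $\varphi_Q(P):=\varphi(P;x_Q,h_Q)$.

**LEMMA 5.1.** *The following estimates hold uniformly in all arguments.*

(i) *There is a polynomial $\pi$ of degree less than $r$ with $|g(\cdot,P)-\pi|\lesssim\varphi(P;x,h)$ on $\mathcal B(x,h)$.*

(ii) *If $x'\in\mathcal B(x,h)$ and $0<h'\le h$, then $\varphi(P;x',h')\lesssim\varphi(P;x,h)$.*

(iii) *With norms in $L_\infty(Q)$,*
$$
|\varphi_Q(P)-\varphi_Q(P')|\lesssim(\theta+\|P\|_\infty+\|P'\|_\infty)^{p-1}\|P-P'\|_\infty .
$$

(iv) *If $Q'$ runs through the descendants of $Q$ that lie $K$ levels below $Q$, then*
$$
\sum_{Q'}\varphi_{Q'}(P)^\zeta\lesssim(K+1)\,2^{K(d-\min\{r\zeta,\,p\zeta+1\})}\,\varphi_Q(P)^\zeta .
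$$

*Proof.* As a function of $(a_0,\dots,a_n)$, the expression (5.2) is homogeneous of degree $p\ge1$. Since all exponents in the sum are at least one, it is locally Lipschitz with constant $O(M^{p-1})$, uniformly in $h$. Inverse estimates for polynomials now give (iii).

For the other assertions we may assume $M>0$. Define $\omega$ by $\varphi(P;x,h)=M^p\omega^r$. Then $h\le\omega$, and $a_i(x)\le M\omega^{\min\{i,r\}}$ for $i\ge1$. By Taylor's formula, for $x'\in\mathcal B(x,h)$,
$$
|a_0(x')-a_0(x)|\lesssim\max_{k\ge1}a_k(x),\qquad a_i(x')\lesssim\max_{k\ge i}a_k(x)\quad(0\le i\le n). \tag{5.3}
$$
We distinguish two cases by means of a small constant $\omega_0\in(0,1)$.

*Case 1: $\omega\le\omega_0$.* Here $a_0(x)=M$. If $\omega_0$ is small enough, (5.3) shows that on $\mathcal B(x,h)$
$$
M/2\le a_0(x')\le2M,\qquad a_i(x')\lesssim M\omega^{\min\{i,r\}}\quad(i\ge1). \tag{5.4}
$$
A derivative of order $r$ of $g(\cdot,P)$ is a sum of terms $D_x^iD_z^kg\cdot D^{i_1}P\cdots D^{i_k}P$ with $i+i_1+\dots+i_k=r$ and $i_1,\dots,i_k\ge1$. By (2.4) and (5.4), $h^r$ times such a term is
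$$
\lesssim h^iM^{p-k}M^k\omega^{r-i}\le M^p\omega^r .
$$
Taylor approximation gives (i). If $g$ is not of class $C^r$, we apply this argument to mollifications of $g$ and pass to the limit.

Inserting (5.4) into (5.2) gives
$$
\varphi(P;x',yh)\lesssim y^r\varphi(P;x,h),\qquad0<y\le1.
$$
This implies (ii) and, with $y=2^{-K}$, also (iv).

*Case 2: $\omega>\omega_0$.* Now $\varphi(P;x,h)\sim M^p$. By (5.3), assertion (i) holds with $\pi=0$, and (ii) holds as well.

To prove (iv), take $x=x_Q$ and $h=h_Q$, and define for $x'\in Q$
$$
\ell(x'):=\min\big(\{1\}\cup\{(a_0(x')/a_i(x'))^{1/i}:\ 1\le i\le n,\ a_i(x')\ne0\}\big).
$$
Since all $a_i(x')\lesssim M$, we have $a_0(x')\lesssim M\ell(x')$.

Let $y:=2^{-K}$. If $\ell(x')\ge y$, then $y^ia_i(x')\le(y/\ell(x'))^ia_0(x')$ for all $i$, and hence $\varphi(P;x',yh)\lesssim a_0(x')^p(y/\ell(x'))^r$. If $\ell(x')<y$, then $y^ia_i(x')\lesssim My$ for all $i\ge0$. In both situations
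$$
\varphi(P;x',yh)\lesssim M^py^r\max\{\ell(x'),y\}^{p-r}. \tag{5.5}
$$

We claim that
$$
|\{x'\in Q:\ell(x')<2^{-k}\}|\lesssim2^{-k}|Q|,\qquad k\ge0. \tag{5.6}
$$
Fix a finite set of unit vectors on which no nonzero homogeneous polynomial of degree at most $n$ vanishes identically. Then $|D^iP|$ is equivalent to the maximum of $|\partial_e^iP_\alpha|$ over these vectors $e$ and the components $P_\alpha$ of $P$. Hence $\ell(x')<2^{-k}$ implies, for some $i\ge1$, $e$, and $\alpha$, that
$$
|\partial_e^iP_\alpha(x')|>c\,(2^{-k}h)^{-i}|P_\alpha(x')|.
$$
Consider the restriction of $P_\alpha$ to the line through $x'$ in direction $e$. It is a nonconstant univariate polynomial. By factorization, the quotient of its $i$th derivative and its value is at most $n^i\,\mathrm{dist}^{-i}$ in modulus, where $\mathrm{dist}$ is the distance to its complex zeros. Thus $x'$ lies in one of at most $n$ intervals of length $O(2^{-k}h)$ on this line. Fubini's theorem proves (5.6).

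By (ii), $\varphi_{Q'}(P)\lesssim\varphi(P;x',yh)$ for every $x'\in Q'$. Averaging over $Q'$ and using (5.5) and (5.6), we obtain
$$
\sum_{Q'}\varphi_{Q'}(P)^\zeta\lesssim M^{p\zeta}y^{r\zeta-d}\sum_{k=0}^K2^{-k}2^{k(r-p)\zeta}
\le(K+1)M^{p\zeta}y^{-d}\max\{y^{r\zeta},y^{p\zeta+1}\}.
$$
This is (iv). ∎

### 5.2. Three majorants

Let $\mathbf v$ be finitely supported with $\|\mathbf v\|\le E$, and put $z:=Zv$. From now on constants may depend on $E$, but not otherwise on $\mathbf v$.

For $Q\in\mathcal D_j$, let $b_Q$ be the sum of $|v_\mu|$ over all $\mu$ that have $Q$ as one of their cells. Let $\Delta_Q$ be the polynomial that agrees on $Q$ with $\sum_{|\mu|=j}v_\mu Z\psi_\mu$, and set
$$
P_Q:=\sum_{R\supseteq Q}\Delta_R .
$$
Thus $P_Q$ represents on $Q$ the contribution to $z$ of all levels up to $j$. By (W2) and (2.3),
$$
\|\Delta_Q\|_{L_\infty(Q)}\lesssim h_Q^{-d/q}b_Q,\qquad\|b\|_{\ell_\tau}\lesssim\|\mathbf v\|_{\ell_\tau},\qquad\|b\|_{\ell_2}\lesssim1. \tag{5.7}
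$$
Consequently, for all $R\supseteq Q$,
$$
h_Q^{d/q}\big(1+\|P_R\|_{L_\infty(Q)}\big)\lesssim W_Q:=h_Q^{d/q}+\sum_{R'\supseteq Q}(h_Q/h_{R'})^{d/q}b_{R'}\lesssim1. \tag{5.8}
$$

The quantities announced in section 1.2 are
$$
\begin{aligned}
U_Q&:=2^{-\delta}\Big(\sum_{Q'\text{ child of }Q}(U_{Q'}+b_{Q'})^p\Big)^{1/p},\\
J_Q&:=\max\{(h_Q/h_R)^\gamma b_R:\ R\supseteq Q,\ Q\cap\partial R\ne\emptyset\},\\
\Phi_Q&:=h_Q^{d/\nu}\varphi_Q(P_Q).
\end{aligned} \tag{5.9}
$$
The recursion for $U$ starts with $U_Q=0$ on all levels finer than those present in $\mathbf v$.

**PROPOSITION 5.2.** *For $\lambda\notin\mathcal J_\phi$,*
$$
|\mathbf G(\mathbf v)_\lambda|\lesssim\sum_{Q\text{ cell of }\lambda}(U_Q+J_Q+\Phi_Q).
$$

*Proof.* Fix a cell $Q$ of $\lambda$ and put $h:=h_Q$. By (2.3), $|D^\beta\psi_\lambda|\lesssim h^{-d/\nu'}$. Since $\psi_\lambda\in H_0^t(\Omega)$ and $|\beta|\le t$, integration by parts shows that $D^\beta\psi_\lambda$ is orthogonal to the polynomials of degree less than $r$. Lemma 5.1(i) therefore gives
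$$
\Big|\int g(x,P_Q)D^\beta\psi_\lambda\Big|\lesssim\Phi_Q .
$$
By (2.7) and (5.8), the function $1+|z|+|P_Q|$ has norm $O(1)$ in $L_q(S_\lambda)$, and hence norm $O(h^\delta)$ in $L_p(S_\lambda)$. Since $\delta p=d/\nu'$, it follows from (2.6) and Hölder's inequality that
$$
\Big|\int\big(g(x,z)-g(x,P_Q)\big)D^\beta\psi_\lambda\Big|\lesssim h^{-\delta}\|z-P_Q\|_{L_p(S_\lambda)}. \tag{5.10}
$$

On a cell $\tilde Q$ of $\lambda$ we split $z-P_Q=(z-P_{\tilde Q})+(P_{\tilde Q}-P_Q)$. By (5.7), $\|\Delta_R\|_{L_p(R)}\le Ch_R^\delta b_R$ for all $R$. Minkowski's inequality and induction from fine to coarse levels give, with the same constant $C$,
$$
\|z-P_{\tilde Q}\|_{L_p(\tilde Q)}\le Ch^\delta U_{\tilde Q}.
$$
Since $S_\lambda$ is connected, it remains to show that
$$
h^{d/q}\|P_{Q_1}-P_{Q_2}\|_{L_\infty(S_\lambda)}\lesssim J_{Q_1}+J_{Q_2} \tag{5.11}
$$
for any two cells $Q_1,Q_2$ of $\lambda$ that have a common point $x$.

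For $j\le|\lambda|$, let $R_1,R_2\in\mathcal D_j$ contain $Q_1,Q_2$, respectively. If $R_1=R_2$, level $j$ does not contribute to $P_{Q_1}-P_{Q_2}$. Otherwise $x\in\partial R_1\cap\partial R_2$. By (W3), the polynomial pieces of $\sum_{|\mu|=j}v_\mu\psi_\mu$ on $R_1$ and $R_2$ have the same derivatives of order less than $m$ at $x$. Their derivatives of order $i\ge m$ at $x$ are $\lesssim2^{j(i+d/2-t)}(b_{R_1}+b_{R_2})$. Taylor's formula and the inequality $h^{d/q}\le h^{|\alpha|+d/2-t}$, $\alpha\in I$, yield
$$
\begin{aligned}
h^{d/q}\|\Delta_{R_1}-\Delta_{R_2}\|_{L_\infty(S_\lambda)}
&\lesssim(2^jh)^{m+d/2-t}(b_{R_1}+b_{R_2})\\
&\le(2^jh)^{m+d/2-t-\gamma}(J_{Q_1}+J_{Q_2}).
\end{aligned}
$$
In view of (5.1), summation over $j$ gives (5.11). ∎

**PROPOSITION 5.3.** *One has*
$$
\|U\|_{\ell_\tau}+\|J\|_{\ell_\tau}\lesssim\|\mathbf v\|_{\ell_\tau},\qquad\|\Phi\|_{\ell_\zeta}\lesssim1+\|\mathbf v\|_{\ell_\tau}.
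$$

*Proof.* Comparing the $\ell_p$- and $\ell_\tau$-norms of $2^d$ numbers in (5.9), we find
$$
\|U\|_{\ell_\tau}\le2^{-d(1/\max\{p,\tau\}-1/q)}\|U+b\|_{\ell_\tau}.
$$
The factor is less than one because $p<q$ and $\tau<2\le q$. As $U$ is finitely supported, its contribution on the right can be absorbed, using $\tau$th powers when $\tau<1$. This proves the bound for $U$.

At most $O(2^{(d-1)i})$ descendants $i$ levels below $R$ meet $\partial R$. Since $\gamma\tau>d-1$,
$$
\sum_R\ \sum_{Q\subseteq R,\ Q\cap\partial R\ne\emptyset}\big((h_Q/h_R)^\gamma b_R\big)^\tau\lesssim\|b\|_{\ell_\tau}^\tau. \tag{5.12}
$$
This proves the bound for $J$.

We turn to $\Phi$. The last two restrictions in (2.5) give
$$
\frac{d\zeta}\nu-d+\min\{r\zeta,p\zeta+1\}=\zeta\Big(\min\Big\{r,\ p+\bar s+\frac1\nu\Big\}-d\bar s\Big)>0 .
$$
By Lemma 5.1(iv), we can therefore fix $K\geq1$ such that, for all $P$ and $Q$,
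$$
\sum_{Q'}\big(h_{Q'}^{d/\nu}\varphi_{Q'}(P)\big)^\zeta\le\frac14\big(h_Q^{d/\nu}\varphi_Q(P)\big)^\zeta, \tag{5.13}
$$
where $Q'$ runs through the descendants $K$ levels below $Q$. For such a pair, Lemma 5.1(iii), (5.7), (5.8), and $d/\nu=pd/q$ give
$$
\Phi_{Q'}\le h_{Q'}^{d/\nu}\varphi_{Q'}(P_Q)+CW_{Q'}^{p-1}\tilde b_{Q'},\qquad
\tilde b_{Q'}:=\sum_{Q'\subseteq R\subsetneq Q}b_R . \tag{5.14}
$$
We set $\tilde b:=0$ on the first $K$ levels. Since $K$ is fixed, $\|\tilde b\|_{\ell_\tau}\lesssim\|b\|_{\ell_\tau}$. We claim that
$$
\|W^{p-1}\tilde b\|_{\ell_\zeta}\lesssim\|b\|_{\ell_\tau}. \tag{5.15}
$$
If $\nu=2$, then $\zeta=\tau$, and (5.15) follows from $W\lesssim1$. If $\nu<2$, then $q>2$, and therefore
$$
q_1:=\frac{p-1}{1/\nu-1/2}>q .
$$
Each cell has $2^{id}$ descendants $i$ levels below it, so that
$$
\|W\|_{\ell_{q_1}}\lesssim(1+\|b\|_{\ell_{q_1}})\sum_{i\ge0}2^{id(1/q_1-1/q)}\lesssim1 .
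$$
Since $1/\zeta=1/\tau+(p-1)/q_1$, Hölder's inequality gives (5.15).

Let $T_j$ be the sum of $\Phi_Q^\zeta$ over the finitely many cells of level at most $j$. The first $K$ levels contribute $O(1)$, because $\Phi_Q\lesssim W_Q^p$. On the other levels we use (5.13)–(5.15) and the inequality $(a+a')^\zeta\le2(a^\zeta+a'^\zeta)$, valid since $\zeta<2$. We obtain
$$
T_j\le\tfrac12T_j+C\big(1+\|b\|_{\ell_\tau}^\zeta\big).
$$
Absorbing the first term and letting $j\to\infty$ completes the proof. ∎

## 6. Nonlinear evaluation schemes

### 6.1. Compressed trees

A finite set $\Gamma\supseteq\mathcal D_0$ of cells is *closed* if it contains the smallest common ancestor of any two of its members that lie in the same cell of $\mathcal D_0$. Here a cell counts as its own ancestor. The *successors* of $Q\in\Gamma$ are the maximal members of $\Gamma$ strictly contained in $Q$. Closedness implies that each child of $Q$ contains at most one successor. The *ring* $Q^\circ$ is $Q$ with its successors removed. The rings partition $\Omega$ up to null sets.

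Every finite set $\Sigma$ of cells has a closed superset with at most $2(\#\Sigma+\#\mathcal D_0)$ members. To obtain it, sort $\Sigma\cup\mathcal D_0$ in depth-first order and add the smallest common ancestors of consecutive members. A second sort and one traversal provide the successor links. This construction has cost $O(1+\#\Sigma)$; see [14, Chapter 2].

Inserting a child $Q'$ of a member $Q$ preserves closedness. Indeed, the smallest common ancestor of $Q'$ and $R\in\Gamma$ is either $Q'$ or that of $Q$ and $R$. The links are updated in $O(1)$ operations.

For $\mathbf v$ as in section 5.2 and a budget $L\ge1$, set
$$
V:=1+\|\mathbf v\|_{\ell_\tau},\qquad\eta_1:=VL^{-1/\tau},\qquad\eta_2:=VL^{-1/\zeta}.
$$
By Proposition 5.3,
$$
\#\{Q:U_Q>\eta_1\}+\#\{Q:J_Q>\eta_1\}+\#\{Q:\Phi_Q>\eta_2\}\lesssim L. \tag{6.1}
$$

**GROW** $[\Sigma]\to\Gamma$. *Given a finite set $\Sigma\supseteq\operatorname{supp}b$, form its closed superset $\Gamma$ as above. As long as some $Q\in\Gamma$ with $\Phi_Q>\eta_2$ has a child outside $\Gamma$, insert the children of $Q$.*

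Since $\Delta$ vanishes outside $\Gamma$, we have $P_R=P_Q+\Delta_R$ for every successor $R$ of $Q$. Hence $P_Q$ and $\Phi_Q$ are obtained in one downward traversal with $O(1)$ operations per cell. By (6.1), both $\#\Gamma$ and the cost of **GROW** are $O(\#\Sigma+L)$. The output satisfies
$$
\Phi_Q\le\eta_2\ \text{ if }Q\in\Gamma\text{ and }|Q^\circ|>0,\qquad\quad\Phi_Q\lesssim\eta_2\ \text{ if }Q\notin\Gamma. \tag{6.2}
$$
The first statement holds because such a cell has a child outside $\Gamma$. For the second, let $R$ be the smallest member of $\Gamma$ containing $Q$. Then $R$ has a child outside $\Gamma$, so that $\Phi_R\le\eta_2$. Moreover $P_Q=P_R$, and Lemma 5.1(ii) gives $\Phi_Q\lesssim\Phi_R$.

### 6.2. An adaptive evaluation scheme

Fix in each reference polytope a unisolvent set of nodes for the polynomials of degree less than $r$. Let $\pi_Q$ be the corresponding interpolant of $g(\cdot,P_Q)$ on $Q$.

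**COMPOSE** $[L,\mathbf v]\to\mathbf w$

Step 1: Compute the nonzero $b_Q$, the corresponding $\Delta_Q$, and the set
$$
\Sigma:=\operatorname{supp}b\cup\{Q:U_Q>\eta_1\}\cup\{Q:J_Q>\eta_1\}.
$$

Step 2: Compute $\Gamma_1:=\mathbf{GROW}\,[\Sigma]$. Let $\Lambda$ consist of $\mathcal J_\phi$ and of all $\lambda$ that have a cell in $\Gamma_1$.

Step 3: Apply **GROW** to the union of $\Gamma_1$ and the cells of all $\lambda\in\Lambda$, obtaining $\Gamma_2$. Define $\tilde g:=\pi_Q$ on each ring $Q^\circ$ of $\Gamma_2$.

Step 4: Return $w_\lambda:=\int_\Omega\tilde g\,D^\beta\psi_\lambda$ for $\lambda\in\Lambda$, and $w_\lambda:=0$ otherwise.

**THEOREM 6.1.** *Let (W1)–(W3) hold, let $G$ be admissible, and let $0<\bar s<s(G)$. For finitely supported $\mathbf v$ with $\|\mathbf v\|\le E$ and for $L\ge1$, the output of* **COMPOSE** *satisfies*
$$
\|\mathbf G(\mathbf v)-\mathbf w\|\le C_0\,(1+\|\mathbf v\|_{\ell_\tau})\,L^{-\bar s}. \tag{6.3}
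$$
*Its support size and the cost are $O(\#\operatorname{supp}\mathbf v+L)$. The constants depend only on the cells, the basis, $G$, $\bar s$, and $E$.*

*Proof.* We begin with the error. For $\lambda\notin\Lambda$, no cell of $\lambda$ belongs to $\Gamma_1$. By Proposition 5.3 and (6.2),
$$
\sum_{Q\notin\Gamma_1}(U_Q^2+J_Q^2)\lesssim\eta_1^{2-\tau}V^\tau=(VL^{-\bar s})^2,\qquad
\sum_{Q\notin\Gamma_1}\Phi_Q^\nu\lesssim\eta_2^{\nu-\zeta}V^\zeta=(VL^{-\bar s})^\nu .
$$
Since $\nu\le2$, Proposition 5.2 and (W2) show that the part of $\mathbf G(\mathbf v)$ outside $\Lambda$ has norm $O(VL^{-\bar s})$.

Because $\operatorname{supp}b\subseteq\Gamma_2$, we have $z=P_Q$ almost everywhere on each ring $Q^\circ$ of $\Gamma_2$. Lemma 5.1(i) and the stability of interpolation give $\|g(\cdot,z)-\tilde g\|_{L_\nu(Q^\circ)}\lesssim\Phi_Q$. Hence, by (6.2),
$$
\|g(\cdot,z)-\tilde g\|_{L_\nu(\Omega)}^\nu\lesssim\sum_{\Phi_Q\le\eta_2}\Phi_Q^\nu\lesssim(VL^{-\bar s})^\nu .
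$$
By (2.7), this bounds the error on $\Lambda$, and (6.3) follows.

It remains to count the work. In Step 1, the $b_Q$ and $\Delta_Q$ are obtained by listing and sorting the cells of the active indices.

To find the cells with $J_Q>\eta_1$, start from each $R$ with $b_R>\eta_1$. Descend through the cells $Q$ that meet $\partial R$ as long as $(h_Q/h_R)^\gamma b_R>\eta_1$. Both conditions pass from $Q$ to its ancestors within $R$, so no cell is missed. By (5.12), only $O(L)$ pairs $(Q,R)$ are listed.

To find the cells with $U_Q>\eta_1$, form the closed superset $\Gamma_0$ of $\operatorname{supp}b$. If $Q\notin\Gamma_0$ and $U_Q\ne0$, then $Q$ contains members of $\Gamma_0$. By closedness there is a unique maximal one, say $R$. The recursion (5.9) then gives
$$
U_Q=(h_R/h_Q)^\delta(U_R+b_R). \tag{6.4}
$$
For $Q\in\Gamma_0$ it gives
$$
U_Q^p=\sum_{R\text{ successor of }Q}\big((h_R/h_Q)^\delta(U_R+b_R)\big)^p .
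$$
Thus one upward traversal computes $U$ on $\Gamma_0$. We then ascend from each $R\in\Gamma_0\setminus\mathcal D_0$ until we reach $\Gamma_0$ again or the value (6.4) is at most $\eta_1$. Since (6.4) decreases along the way, this finds all remaining cells. By (6.1), it takes $O(\#\Gamma_0+L)$ operations.

Steps 2 and 3 have cost $O(\#\operatorname{supp}\mathbf v+L)$ by the properties of **GROW** and (W2). Each $\pi_Q$ requires a fixed number of values of $g$.

For Step 4, consider the functionals $\mathcal M_Q(\chi):=\int_Q\tilde g\chi$, $Q\in\Gamma_2$, on the polynomials of degree at most $n$. They satisfy
$$
\mathcal M_Q(\chi)=\int_Q\pi_Q\chi+\sum_{R\text{ successor of }Q}\Big(\mathcal M_R(\chi)-\int_R\pi_Q\chi\Big).
$$
The integrands on the right are polynomials of fixed degree, and the passage from $R$ to $Q$ is a single affine change of variables, however many levels lie between them. Hence one upward traversal computes all $\mathcal M_Q$ exactly, with $O(1)$ operations per cell. Finally, $w_\lambda$ is the sum of $\mathcal M_Q(D^\beta\psi_\lambda|_Q)$ over the cells of $\lambda$. ∎

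Let $C_1$ be a Lipschitz constant of $\mathbf G$ on the ball of radius $E$.

**EV** $[\eta,\mathbf G,\mathbf v]\to\mathbf w$. *Compute*
$$
\tilde{\mathbf v}:=\mathbf{COARSE}\,[\eta/(2C_1),\mathbf v],\qquad
L:=\max\big\{1,\big(2C_0(1+\|\tilde{\mathbf v}\|_{\ell_\tau})/\eta\big)^{1/\bar s}\big\},
$$
*and return $\mathbf w:=\mathbf{COMPOSE}\,[L,\tilde{\mathbf v}]$.*

### 6.3. Complexity estimates

**COROLLARY 6.2.** *Under (W1)–(W3), every admissible term $G$ is $\bar s$-evaluable for each $0<\bar s<s(G)$.*

*Proof.* By (6.3) and the choice of $L$, the error of **EV** is at most $\eta$. Let $0<s<\bar s$ and $N:=1+([\mathbf v]_s/\eta)^{1/s}$. By (4.1), $\tilde{\mathbf v}$ has $O(N)$ entries. Since $(s+1/2)\tau<1$, it follows from (2.1) that
$$
1+\|\tilde{\mathbf v}\|_{\ell_\tau}\lesssim[\mathbf v]_sN^{\bar s-s}\le\eta N^{\bar s}.
$$
Therefore $L\lesssim N$, and Theorem 6.1 gives (4.2). ∎

We arrive at the main result of this paper.

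**THEOREM 6.3.** *Let (W1)–(W3) hold, and consider problem (2.8) with admissible terms $G_1,\dots,G_l$. Suppose that Assumptions C and D hold and that $\mathbf A$ and $\mathbf B$ are $s_0$-compressible. (If $\mathbf F$ is strongly monotone, Assumption C and the condition on $\mathbf B$ are supplied by Remark 2.2.) Fix*
$$
0<\bar s<s^*:=\min\{s_0,s(G_1),\dots,s(G_l)\}.
$$
*Then, for each $0<\epsilon<\epsilon_0$, the scheme* **SOLVE** *produces a finite expansion $u(\epsilon)=\sum_\lambda\bar u(\epsilon)_\lambda\psi_\lambda$ with*
$$
\|u-u(\epsilon)\|_{\mathcal H}\lesssim\epsilon,\qquad
\#\operatorname{supp}\bar{\mathbf u}(\epsilon)\le\min\{N:\sigma_N(\mathbf u)\le\epsilon/4\}.
$$
*If $\mathbf u\in\mathcal A^s$ for some $0<s<\bar s$, then*
$$
\#\operatorname{supp}\bar{\mathbf u}(\epsilon)\lesssim\epsilon^{-1/s}\|\mathbf u\|_{\mathcal A^s}^{1/s},\qquad
\|\bar{\mathbf u}(\epsilon)\|_{\mathcal A^s}\le5\|\mathbf u\|_{\mathcal A^s},
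$$
*and the cost in the sense of section 2.4 is*
$$
\lesssim\epsilon^{-1/s}\big(1+\|\mathbf u\|_{\mathcal A^s}^{1/s}\big).
$$
*The scheme does not use $s$, and it accesses the nonlinearities only through point values. The constants depend only on the cells, the basis, $\mathbf F$, $s$, $\bar s$, and the quantities $\mathbf B$, $\rho$, $\epsilon_0$, $\mathbf u^0$ in Assumption C.*

*Proof.* By Corollary 6.2 and the properties of **APPLY**, the mapping $\mathbf F$ is $\bar s$-evaluable. The assertions now follow from Proposition 4.3 and (W1). ∎

For a strongly monotone problem of type (QL) we can take $\mathbf A=\mathbf 0$ and a multiple $\mathbf B$ of the identity. Then no compressibility hypothesis remains.

## 7. The range of the results

### 7.1. A limit for quasilinear terms

Smoother wavelets do not raise the threshold (3.1) in Corollary 6.2. Let $t=1$, and consider
$$
\langle w,G_i(v)\rangle:=\int_\Omega|\nabla v|\,\partial_iw,\qquad i=1,\dots,d.
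$$
These terms satisfy (2.4) with $p=1$, $\theta=0$, and every $r$. Moreover, the operators $-2\Delta+G_i$ are strongly monotone.

**PROPOSITION 7.1.** *Let (W1)–(W3) hold with $t=1$ and $\tilde m\ge1$. Suppose that there is a ball $\mathcal B_0\subset\Omega$ on which every quadratic polynomial agrees with a finite wavelet expansion, and for which $\sum_{S_\lambda\subset\mathcal B_0}2^{-d|\lambda|}=\infty$. Then, for at least one $i$, the mapping $\mathbf G_i$ is not $\bar s$-evaluable for any $\bar s>3/(2(d-1))$.*

The usual spline wavelets of degree at least two satisfy these hypotheses.

*Proof.* For $|e|=1$ and $|c|\le\sup_\Omega|x|$, choose a finite expansion $v_{e,c}$ that agrees with $(x\cdot e-c)^2/2$ on $\mathcal B_0$. We make this choice depend linearly on the polynomial. Then the $\mathbf v_{e,c}$ form a bounded set in every $\mathcal A^s$. If $S_\lambda\subset\mathcal B_0$, integration by parts gives
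$$
\mathbf G_i(\mathbf v_{e,c})_\lambda=-e_iT_\lambda(e,c),\qquad T_\lambda(e,c):=\int\operatorname{sign}(x\cdot e-c)\,\psi_\lambda(x)\,dx .
$$

Let in addition $\lambda\notin\mathcal J_\phi$, and put $j:=|\lambda|$. Then $T_\lambda(e,c)$ vanishes for $c$ outside the above range. Its derivative in $c$ is $-2$ times the Radon transform of $\psi_\lambda$. The Fourier slice theorem and Plancherel's identity therefore yield
$$
\iint T_\lambda^2\,dc\,de=C\int|\hat\psi_\lambda(\xi)|^2|\xi|^{-d-1}\,d\xi\gtrsim2^{-j(d+3)}.
$$
For the last inequality, note that $\|\nabla\psi_\lambda\|_{L_2}\sim1$ and, by an inverse estimate, $\|\psi_\lambda\|_{L_2}\gtrsim2^{-j}$. Hence half of the integral of $|\hat\psi_\lambda|^2$ comes from a ball $|\xi|\lesssim2^j$.

On the other hand, $|T_\lambda|\le\|\psi_\lambda\|_{L_1}\lesssim2^{-j(d/2+1)}$. With $\tau_*:=2(d-1)/(d+2)$ we conclude that
$$
\iint|T_\lambda|^{\tau_*}\,dc\,de\gtrsim2^{-j(d+3)}\,2^{j(d/2+1)(2-\tau_*)}=2^{-jd}.
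$$
The sum of these integrals over $\lambda$ diverges. Thus, for some $i$, the vectors $\mathbf G_i(\mathbf v_{e,c})$ do not form a bounded set in $\ell_{\tau_*}$.

By (2.1), $\mathcal A^s$ embeds in $\ell_{\tau_*}$ for $s>1/\tau_*-1/2=3/(2(d-1))$. The assertion now follows from Remark 4.2. ∎

This obstruction concerns the evaluation of the nonlinear term. We do not claim a lower bound for every possible solver.

### 7.2. General wavelets and subcritical terms

We finally return to the setting of [7, Theorem 7.5]. There $d\geq1$, the space $\mathcal H$ is a closed subspace of $H^t$ with real $t>0$, and the wavelets need not be piecewise polynomial. The mapping $\mathbf F=\mathbf A+\mathbf G$ is strongly monotone, with a semilinear term $G$.

We use the following result [7, Theorem 7.4]. Suppose that $\mathbf G$ is Lipschitz on bounded sets and that, for some $\gamma_0>d/2$, all finitely supported $\mathbf v$, and all $\lambda\notin\mathcal J_\phi$,
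$$
|\mathbf G(\mathbf v)_\lambda|\le C(\|\mathbf v\|)\sup_{\mu:\,S_\mu\cap S_\lambda\ne\emptyset}2^{-\gamma_0(|\lambda|-|\mu|)}|v_\mu|. \tag{7.1}
$$
Then a tree outside which $\mathbf G(\mathbf v)$ has norm at most $\eta$ can be computed. For $s<(2\gamma_0-d)/(2d)$, it has $O(1+(\|\mathbf v\|_{\mathcal A^s_{\rm tree}}/\eta)^{1/s})$ nodes. The work is proportional to this bound plus the size of the smallest tree containing $\operatorname{supp}\mathbf v$. Under Assumption E of [7], the same work suffices to compute the entries on the output tree.

**ASSUMPTION S.** *For arbitrarily small $\kappa>0$, the functions $2^{\kappa|\lambda|}\psi_\lambda$ form a Riesz basis of the closure of $\mathcal H$ in $H^{t-\kappa}$. The representation $\mathbf G_\kappa$ of $G$ in this basis is Lipschitz on bounded sets and satisfies (7.1) with $\gamma_0-\kappa$ in place of $\gamma_0$.*

For the nonlinearities of [7, Theorem 7.5], only the Riesz basis property is an additional requirement. The rest follows from [7, Theorems 7.1 and 7.2] applied with $t-\kappa$, because subcriticality is a strict inequality. (When $t=d/2$, one first enlarges the growth exponent, which is then unrestricted.)

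**THEOREM 7.2.** *In the above setting, let Assumptions S and D and Assumption E of [7] hold. Let $\mathbf A$ be $s^*$-compressible with $s^*:=(2\gamma_0-d)/(2d)$. Then, for each $0<\bar s<s^*$, there is a realization of* **SOLVE** *that satisfies (4.3), and satisfies (4.4) whenever $\mathbf u\in\mathcal A^s$ with $0<s<\bar s$.*

*Proof.* By Remark 2.2 and Proposition 4.3, it suffices to show that $\mathbf G$ is $\bar s$-evaluable. Choose $\kappa<d(s^*-\bar s)$ as in Assumption S, and let $\mathbf D:=\operatorname{diag}(2^{-\kappa|\lambda|})$. Then $\mathbf G(\mathbf v)=\mathbf D\mathbf G_\kappa(\mathbf D\mathbf v)$ and $\|\mathbf D\|\le1$.

Put $\tilde{\mathbf v}:=\mathbf{COARSE}\,[c\eta,\mathbf D\mathbf v]$, where $1/(2c)$ is a Lipschitz constant of $\mathbf G_\kappa$ on the ball of radius $E$. We evaluate $\mathbf G_\kappa(\tilde{\mathbf v})$ within $\eta/2$ by the quoted routine and multiply the result by $\mathbf D$. The total error is at most $\eta$.

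Let $s<\bar s$, $a:=\|\mathbf v\|_{\mathcal A^s}>0$, and $1/\tau_s:=s+1/2$. For real $N>0$, put $y:=aN^{-1/\tau_s}$, and let $\mathcal T_N$ be the smallest tree containing all $\lambda$ with $|(\mathbf D\mathbf v)_\lambda|\ge y$. An index of level $j$ has at most $j$ proper ancestors. Hence (2.1) gives
$$
\#\mathcal T_N\le\sum_{j\ge0}(j+1)\,\#\{\lambda:|v_\lambda|\ge2^{\kappa j}y\}
\lesssim N\sum_{j\ge0}(j+1)2^{-\kappa\tau_sj}\lesssim N .
$$
Again by (2.1), the entries of $\mathbf D\mathbf v$ of modulus less than $y$ have norm $O(aN^{-s})$. Thus $\mathbf D\mathbf v$, and with it the restriction $\tilde{\mathbf v}$, has $\mathcal A^s_{\rm tree}$-norm $O(a)$.

For a suitable $N\sim(a/\eta)^{1/s}$, these small entries have norm at most $c\eta$. The minimality in **COARSE** then implies $\operatorname{supp}\tilde{\mathbf v}\subseteq\mathcal T_N$. The quoted bounds now yield (4.2). ∎
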